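# Logarithmically Many Spare Neighbors Guarantee Pure Equilibria in Directed Public Goods Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the public goods game on a directed network in which every buyer shares the good with $k$ out-neighbors of their choice. This game may have no pure Nash equilibrium. We ask how many out-neighbors each player must have to guarantee one, and show that the answer is $k+\Theta(\log k)$. As $k\to\infty$, minimum out-degree $k+(2+o(1))\log_2 k$ suffices, while $k+(\frac12-o(1))\log_2 k$ does not. No assumption is made on the in-degrees or on the number of players. For an absolute constant $C$, a randomized algorithm finds an equilibrium in expected polynomial time whenever the minimum out-degree is at least $k+C\log_2(k+1)$. For every fixed $k\ge2$, deciding existence is NP-complete as soon as the degree guarantee drops below the exact threshold.

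## 1 Introduction

Many goods can be shared, but only with a few people. A subscription comes with a fixed number of guest passes, and a car has a fixed number of seats. Whoever pays for such a good must decide who else gets to use it, and everyone would rather be a guest than pay.

Gerke et al. (2024) added this feature to the network model of Bramoullé and Kranton (2007), and proved that pure Nash equilibria always exist on undirected networks. Deligkas et al. (2025) considered directed networks, where a buyer chooses $k$ out-neighbors. There, pure equilibria can fail to exist, and deciding existence is NP-complete for every $k$. Their sufficient conditions for existence, such as acyclicity or bipartiteness, concern the cycles of the whole network.

In this paper we look for a condition that each player can check alone. A player with exactly $k$ out-neighbors has no say in who is invited. A player with $k+r$ out-neighbors has $r$ *spare* ones, and can pass over up to $r$ who already own the good. How many spare neighbors per player guarantee a pure equilibrium?

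The question is specific to constrained sharing. Without the constraint, large out-degrees do not help: a directed triangle that no arc enters rules out a pure equilibrium, however many arcs leave it. With the constraint, it is not obvious that any finite number suffices. A player who is never invited has to buy, and each purchase can force further decisions arbitrarily far away.

### Our Contribution

Let $f(k)$ be the least minimum out-degree that guarantees a pure Nash equilibrium for capacity $k$. Our first set of results shows that $f(k)$ is finite for every $k$ (Thm. 4) and that, as $k\to\infty$,

$$\left(\tfrac12-o(1)\right)\log_2k\;\le\; f(k)-k\;\le\;(2+o(1))\log_2k$$

(Thms. 2 and 3). This has a purely graph-theoretic consequence. Every digraph of maximum out-degree $d$ has a dominating set that induces maximum out-degree at most $(2+o(1))\log_2d$, and this order of growth is optimal (Cor. 1).

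The upper bound adds buyers one at a time, and must ensure that no undecided player runs out of spare neighbors. A sum of exponential weights would give a bound that depends on the number of players. The Lovász Local Lemma usually removes such a dependence, but it does not apply directly, because each step depends on the whole history. We instead choose each buyer using weights taken from the alternating independence polynomial of an auxiliary graph.

We then turn to computation. With $C\log_2(k+1)$ spare neighbors per player, a randomized algorithm finds a pure equilibrium in expected polynomial time, even when $k$ is part of the input (Thm. 5). In contrast, for every fixed $k\ge2$, existence is NP-complete on digraphs of minimum out-degree at least $f(k)-1$ (Thm. 6).

### Further Related Work

Under unconstrained sharing, pure equilibria correspond to kernels, that is, independent dominating sets (Papadimitriou and Peng 2023; Huang et al. 2025). Finding a mixed equilibrium is PPAD-hard (Papadimitriou and Peng 2023; Do Dinh and Hollender 2024), and Deligkas et al. (2025) note that this carries over to every $k\ge2$. They also relate the case $k=1$ to the spanning galaxies of Gonçalves et al. (2012). We know of no published minimum-degree condition for $k\ge2$. The closest result to Cor. 1 that we know is that every $n$-vertex digraph has a dominating set that splits into $O(\log n)$ independent sets (Harutyunyan et al. 2018).

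The link between the independence polynomial and the Local Lemma is due to Shearer (1985) and Scott and Sokal (2005). Harvey, Srivastava, and Vondrák (2018) used the polynomial as a potential for rounding the variables of a fixed Local Lemma instance, and Lemma 2 below is a form of their rounding step. We use it to decide which player moves next.

Their algorithm for evaluating the polynomial is guaranteed to be efficient only at a distance from its zeros, which our process does not ensure. Our evaluation procedure draws on three other ideas: Beck's (1991) use of connected sets of logarithmic size, Moitra's (2019) linear programming approach to counting, and Bencs's (2018) expansions over connected bipartite subgraphs.

The lower bound uses the tournaments of Erdős (1963). Thm. 6 parallels the complexity jump for bounded-occurrence satisfiability found by Kratochvíl, Savický, and Tuza (1993).

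## 2 Model and preliminaries

The players are the $n$ vertices of a digraph $D=(V,A)$ without loops or parallel arcs. Cycles of length two are allowed. We write $N^+(v)$ and $N^-(v)$ for the out- and in-neighborhoods of $v$, and $\delta^+$ and $\Delta^+$ for the minimum and maximum out-degree. A set is *dominating* if every vertex outside it has an in-neighbor in it. We abbreviate $W\cup\{v\}$ to $W+v$. For a vector $y$ we put $y(W)=\sum_{v\in W}y_v$ and $y^W=\prod_{v\in W}y_v$.

Each player $v$ either abstains, or buys and chooses $\min\{k,|N^+(v)|\}$ out-neighbors. A buyer pays $c\in(0,1)$. A player who abstains has cost $0$ if some buyer chooses them, and cost $1$ otherwise. Hence a profile is a pure Nash equilibrium exactly when **no buyer is chosen and every non-buyer is chosen**.

### Questions of interest

**Definition 1.** For $k\ge1$, let $f(k)$ be the least integer $d\ge k$ such that every digraph $D$ with $\delta^+(D)\ge d$ has a pure Nash equilibrium for capacity $k$. If there is no such integer, let $f(k)=\infty$.

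We want to know the size of $f(k)$ and the complexity of the game on either side of it.

Suppose that $\delta^+(D)\ge d\ge k$, and delete arcs until every out-degree is $d$. An equilibrium of the resulting digraph is also an equilibrium of $D$. So, when constructing equilibria, we assume that all out-degrees equal $d$.

### The Local Lemma and the independence polynomial

We use the following form of the Local Lemma.

**Theorem 1 (Erdős and Lovász 1975; Moser and Tardos 2010).** *Let $Q\ge2$. Consider finitely many independent random variables and finitely many bad events. Suppose that each event is determined by at most $Q$ variables, each variable is used by at most $Q$ events, and each event has probability at most $1/(eQ^2)$. Then some outcome avoids all bad events. One is found by repeatedly resampling the variables of a bad event that occurs, and the expected number of resamplings is at most the number of events.*

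Let $G$ be an undirected graph on a set $U$. Let $\Gamma[v]$ consist of $v$ and its neighbors, and let $\Gamma[T]=\bigcup_{v\in T}\Gamma[v]$. For $p\in\mathbb R_{\ge0}^U$ and $W\subseteq U$, define

$$z_p(W)=\sum_{I\subseteq U\setminus W,\ I\text{ independent}}(-1)^{|I|}p^I .$$

Note that $W$ is the set of *deleted* vertices, so $z_p(U)=1$. For $v\notin W$ we have

$$z_p(W)=z_p(W+v)-p_v\,z_p(W\cup\Gamma[v]).\tag{1}$$

We call $p$ *safe* if $z_p(W)>0$ for all $W\subseteq U$; this is Shearer's condition. For safe $p$, put $R_p(W)=z_p(W)/z_p(\emptyset)$. By (1), $R_p$ is non-decreasing in $W$. Taking $W=U\setminus\{v\}$ shows that a safe vector has $p_v<1$ for all $v$.

The next lemma is standard, and we prove it for completeness.

**Lemma 1.**

*(a) Let $\Delta\ge2$. If $|\Gamma[v]|\le\Delta$ and $p_v\le1/(e\Delta)$ for all $v$, then $p$ is safe and $R_p(W)\le(1-1/\Delta)^{-|W|}$ for all $W$.*

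*(b) If $p$ is safe and $0\le p'\le p$, then $p'$ is safe, and $z_{p'}(W')/z_{p'}(W)\le z_p(W')/z_p(W)$ whenever $W\subseteq W'$.*

*Proof.* Both parts use downward induction on $|W|$, starting from $W=U$.

For (a), we show that $z_p(W)\ge(1-1/\Delta)z_p(W+v)>0$ for all $v\notin W$. By induction,
$$z_p(W\cup\Gamma[v])\le(1-1/\Delta)^{1-\Delta}z_p(W+v)\le e\,z_p(W+v),$$
and (1) gives the required inequality.

For (b), let $v\notin W$. By (1) and induction,
$$\frac{z_{p'}(W)}{z_{p'}(W+v)}=1-p'_v\frac{z_{p'}(W\cup\Gamma[v])}{z_{p'}(W+v)}\ge\frac{z_p(W)}{z_p(W+v)}>0 .$$
Thus $z_{p'}(W)>0$. If $W'\ne W$, take $v\in W'\setminus W$ and combine this with the inequality for $W+v\subseteq W'$. ∎

Setting the coordinates in a set $Y$ to zero has the same effect as deleting $Y$. So, for safe $p$ and $W\subseteq W'$, part (b) gives

$$\frac{z_p(W'\cup Y)}{z_p(W\cup Y)}\le\frac{z_p(W')}{z_p(W)}.\tag{2}$$

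When only the coordinates of a clique change, one linear inequality is enough to preserve safety.

**Lemma 2.** *Let $p$ be safe, let $K$ be a clique of $G$, and let $p'\ge0$ agree with $p$ outside $K$. If*
$$\sum_{v\in K}(p'_v-p_v)\,z_p(\Gamma[v])\le0,$$
*then $p'$ is safe.*

*Proof.* An independent set meets $K$ at most once, and $K\subseteq\Gamma[v]$ for $v\in K$. Hence, for every $W$,
$$z_{p'}(W)=z_p(W\cup K)-\sum_{v\in K\setminus W}p'_v\,z_p(W\cup\Gamma[v]).$$
By (2) and then the hypothesis,
$$\frac{z_{p'}(W)}{z_p(W\cup K)}\ge1-\sum_{v\in K}p'_v\frac{z_p(\Gamma[v])}{z_p(K)}\ge1-\sum_{v\in K}p_v\frac{z_p(\Gamma[v])}{z_p(K)}=\frac{z_p(\emptyset)}{z_p(K)}>0. \qquad ∎$$

## 3 The existence of pure Nash equilibria

We first show that logarithmically many spare neighbors are needed, and then that they suffice.

### Networks without pure equilibria

Let $H$ be a digraph with $\Delta^+(H)\le d$. A *$d$-padding* of $H$ is obtained by adding a disjoint complete digraph on $d+1$ vertices, and then adding arcs from $H$ to it until all out-degrees equal $d$.

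Suppose that a $d$-padding has a pure equilibrium for capacity $k\le d$, and let $S$ be the set of buyers in $H$. No arc enters $H$, and every buyer has at least $k$ out-neighbors who abstain. Therefore

$$S\text{ dominates }H\quad\text{and}\quad\Delta^+(H[S])\le d-k.\tag{3}$$

Taking a directed triangle and $d=k$ shows that $f(k)\ge k+1$ for every $k$. Larger tournaments give more.

**Theorem 2.** *For all sufficiently large $k$, we have $f(k)\ge k+\frac12\lfloor\log_2k-2\log_2\log_2k\rfloor$.*

*Proof.* Let $t=\lfloor\log_2k-2\log_2\log_2k\rfloor$. In a uniformly random tournament on $k$ vertices, the expected number of dominating sets of size $t$ is
$$\binom kt(1-2^{-t})^{k-t}\le\exp\Big(\big(\ln2-1+\tfrac tk\big)(\log_2k)^2\Big)<1 .$$
So there is a tournament $H$ on $k$ vertices in which every dominating set $S$ has more than $t$ vertices. Since $H[S]$ is a tournament, $\Delta^+(H[S])\ge t/2$. By (3), a $d$-padding of $H$ has no pure equilibrium when $k\le d<k+t/2$. ∎

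### Pure equilibria when $k$ is large

A *partial equilibrium* is a set $S$ of buyers, each of whom chooses $k$ out-neighbors outside $S$. A vertex is *open* if it neither buys nor is chosen. A partial equilibrium without open vertices is a pure Nash equilibrium.

The *load* of $v$ is $\ell(v)=|N^+(v)\cap S|$. A *move* $(u,X)$ consists of an open vertex $u$ and a $k$-element set $X\subseteq N^+(u)\setminus S$. Letting $u$ buy and choose $X$ gives another partial equilibrium, with fewer open vertices.

**Theorem 3.** *For every $\varepsilon>0$ and all sufficiently large $k$, we have $f(k)\le k+\lceil(2+\varepsilon)\log_2k\rceil$.*

*Proof.* Let $r=\lceil(2+\varepsilon)\log_2k\rceil$, and let every out-degree of $D$ be $d=k+r$. Put
$$M=\lceil6d\ln d\rceil,\qquad Q=M+2d,$$
and let $s$ be the least integer with $(s+1)!\ge d^3$. Then $s=o(\log k)$. For large $k$ we have

$$s\le r\le k\qquad\text{and}\qquad eQ^2\le d^3.\tag{4}$$

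We prove three claims. The first two use nothing about $r$ except (4). The first deals with vertices of large in-degree.

**Claim 1:** *There is a partial equilibrium in which every open vertex has load at most $s$ and is joined by an arc, in either direction, to at most $Q-1$ open vertices. It can be found in expected polynomial time.*

**Proof of Claim 1.** Every induced subdigraph has average in-degree at most $d$. By repeatedly removing a vertex of least in-degree, we can order $V$ so that every vertex has at most $d$ later in-neighbors.

Go through the vertices in this order. Call $v$ *popular* if at least $M$ of its earlier in-neighbors are not popular, and call $M$ of those its *sponsors*. Otherwise call $v$ *ordinary*. An ordinary vertex has at most $M-1+d$ ordinary in-neighbors.

Independently, each ordinary vertex $u$ becomes a *seed* with probability $1/d$ and draws a uniformly random $k$-subset $Y_u$ of $N^+(u)$. We regard these two independent choices as one variable. There is one bad event for each vertex $v$.

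- If $v$ is popular, the event is that no sponsor $u$ of $v$ is a seed with $v\in Y_u$. Its probability is $(1-k/d^2)^M\le e^{-M/(2d)}\le d^{-3}$.
- If $v$ is ordinary, the event is that $N^+(v)$ contains more than $s$ seeds. Its probability is at most $\binom d{s+1}d^{-s-1}\le1/(s+1)!\le d^{-3}$.

Each event uses at most $Q$ variables. The variable of $u$ is used only by popular out-neighbors and ordinary in-neighbors of $u$, and so by at most $Q$ events. By (4) and Theorem 1, we can find an outcome with no bad event.

Let the seeds buy. Each seed $u$ has at least $d-s\ge k$ out-neighbors that are not seeds. It chooses $k$ of them, including all popular vertices of $Y_u$. Now every popular vertex is chosen. So every open vertex is ordinary, has load at most $s$, and is joined to at most $d+(M-1+d)=Q-1$ open vertices. This proves Claim 1.

**Claim 2:** *Consider a partial equilibrium that has an open vertex, and in which all open vertices have load at most $r$. Let $y\in\mathbb R^V$ be positive on open vertices and zero elsewhere. Then there is a move $(u,X)$ with $y(X)\ge\frac kd\,y(N^-(u))$.*

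**Proof of Claim 2.** We have
$$\sum_u y_u\,y(N^+(u))=\sum_{uv\in A}y_uy_v=\sum_u y_u\,y(N^-(u)).$$
So some open $u$ satisfies $y(N^+(u))\ge y(N^-(u))$. The set $N^+(u)\setminus S$ has between $k$ and $d$ elements and carries all the weight of $N^+(u)$. Let $X$ consist of its $k$ heaviest elements. This proves Claim 2.

Start from the partial equilibrium of Claim 1, and let $U$ be its set of open vertices. For $u\in U$, put
$$K_u=U\cap\big(\{u\}\cup N^+(u)\cup N^-(u)\big).$$
Let $G$ be the graph on $U$ in which two distinct vertices are adjacent when some $K_u$ contains both. We have $|K_u|\le Q$, and $v\in K_u$ if and only if $u\in K_v$. Hence $|\Gamma[v]|\le Q^2$ for all $v$.

The set $U$ and the graph $G$ stay fixed as we make moves. With the current partial equilibrium we associate $p\in\mathbb R^U_{\ge0}$, where $B=1+k/d$ and
$$p_v=\begin{cases}B^{\ell(v)-r-1}&\text{if }v\text{ is open},\\0&\text{otherwise.}\end{cases}$$

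We have $\log_2B=1-o(1)$, $s=o(\log k)$ and $\log_2(eQ^2)=(2+o(1))\log_2k$. So initially $p_v\le B^{s-r-1}\le1/(eQ^2)$, and $p$ is safe by Lemma 1(a).

**Claim 3:** *If $p$ is safe and some vertex is open, then some move keeps $p$ safe.*

**Proof of Claim 3.** Safety gives $p_v<1$, so every open vertex has load at most $r$. Put $y_v=p_vz_p(\Gamma[v])$ for $v\in U$ and $y_v=0$ otherwise. Let $(u,X)$ be the move given by Claim 2, and let $p'$ be the vector after this move.

The move sets $p_v$ to zero for $v\in(X+u)\cap U$, multiplies $p_v$ by $B$ for the remaining $v\in N^-(u)\cap U$, and changes nothing else. All these vertices lie in the clique $K_u$, and
$$\sum_{v\in K_u}(p'_v-p_v)z_p(\Gamma[v])\le(B-1)\,y(N^-(u))-y(X)\le0 .$$
By Lemma 2, $p'$ is safe. This proves Claim 3.

After at most $n$ applications of Claim 3 no vertex is open, and we have a pure Nash equilibrium. ∎

We record the consequence for domination.

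**Corollary 1.** *Let $\varepsilon>0$ and let $d$ be sufficiently large. Every digraph $H$ with $\Delta^+(H)\le d$ has a dominating set $S$ with $\Delta^+(H[S])\le\lceil(2+\varepsilon)\log_2d\rceil$. This bound cannot be replaced by $(\frac12-\varepsilon)\log_2d$.*

*Proof.* Let $k=d-\lceil(2+\varepsilon)\log_2d\rceil$. By Theorem 3, a $d$-padding of $H$ has a pure equilibrium for capacity $k$, so (3) applies. For the last sentence, take the tournament on $d$ vertices from the proof of Theorem 2. ∎

### Pure equilibria for every $k$

Theorem 3 leaves out finitely many capacities. For these we combine the seeding argument with the classical construction of kernels in bipartite digraphs (see Richardson 1953).

**Theorem 4.** *For every $k\ge1$ there is an integer $d_k\ge k$ such that every digraph with $\delta^+\ge d_k$ has a pure Nash equilibrium, and one can be found in expected polynomial time.*

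*Proof.* Let all out-degrees equal $d$, where $d$ is large in terms of $k$. Define popular vertices, ordinary vertices and sponsors as in Claim 1, but with $M=d^2$, and let $Q=M+2d$. Each ordinary vertex $u$ independently draws a uniform color in $\{0,1,2\}$ and a set $Y_u$ as before. The seeds are the vertices of color $0$.

The bad event of a popular vertex is as before. It now has probability $(1-k/(3d))^M\le e^{-d/3}$. The bad event of an ordinary vertex is that, for some $i\in\{1,2\}$, fewer than $k$ of its out-neighbors are popular or have color $i$. It has probability at most $2\binom d{k-1}(2/3)^{d-k+1}$. For large $d$ both bounds are below $1/(eQ^2)$, so Theorem 1 applies.

Every seed then has at least $k$ out-neighbors that are not seeds. As in Claim 1, let the seeds buy so that all popular vertices are chosen. Every open vertex $v$ now has a color $i\in\{1,2\}$. Fix a set $X_v$ of $k$ out-neighbors of $v$ that are popular or have color $3-i$.

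While some open vertex $u$ lies in no set $X_v$ with $v$ open, make the move $(u,X_u)$. This preserves the property that $X_v$ contains no buyer when $v$ is open. When the loop stops, every open vertex of color $2$ lies in $X_v$ for some open $v$ of color $1$. Let every open $v$ of color $1$ buy and choose $X_v$. No buyer is chosen and no vertex remains open. ∎

Theorems 2–4, together with $f(k)\ge k+1$, show that $f(k)=k+\Theta(\log(k+1))$ for $k\ge1$.

## 4 The complexity of pure Nash equilibria

We now show that logarithmically many spare neighbors also make equilibria easy to find. We then show that the decision problem is hard immediately below the threshold.

### Finding pure equilibria

The proof of Theorem 3 needs values of $z_p$, which are sums of exponentially many terms. We strengthen its invariant so that these values can be approximated throughout the process.

**Theorem 5.** *There are an absolute constant $C$ and a randomized algorithm that, given $k\ge1$ and a digraph $D$ with $\delta^+(D)\ge k+C\log_2(k+1)$, outputs a pure Nash equilibrium. Its expected running time is bounded by a polynomial in $n$ that does not depend on $k$.*

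*Proof.* By Theorem 4, any finite set of capacities can be handled by increasing $C$. So assume that $k$ is large. Let $r=\lceil400\log_2k\rceil$, and let all out-degrees be $d=k+r$.

Define $M$, $Q$ and $s$ as in Theorem 3. Then (4) holds, so Claims 1 and 2 are available. Apply Claim 1 and define $U$, $K_u$ and $G$ as before. The rest of the algorithm is deterministic.

Put $\Delta=Q^2$, so that $\Delta\le d^3\le n^3$. Let $L$ be the least positive integer with $\Delta^L\ge n$, and put $m=\Delta^L$. Then $k<n\le m\le n^4$.

Let $\mathcal T$ be the family of $L$-element subsets of $U$ that induce connected bipartite subgraphs of $G$. A connected set of at most $L$ vertices that contains $v$ is the set of terms of a sequence $v=v_0,\dots,v_{2L-2}$ with $v_{j+1}\in\Gamma[v_j]$. So there are at most $\Delta^{2L-2}<m^2$ such sets for each $v$. In particular $|\mathcal T|\le m^3$, and $\mathcal T$ can be listed in polynomial time.

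**Claim A:** *Let $a\in[0,1]^U$ be rational and let $p_v=a_v^2$. Suppose that $p$ is safe and that*
$$a^T\,R_p(\Gamma[T])\le m^{-3}\qquad\text{for all }T\in\mathcal T.\tag{5}$$
*Then any given value $z_p(W)$ can be computed with relative error at most $2m^{-3}$, in time polynomial in $n$ and the encoding length of $a$.*

**Proof of Claim A.** Write $R=R_p$. We first approximate $R(\{v\})$ for a given $v$.

Build a binary tree whose nodes are triples $(W_1,W_2,T)$ of subsets of $U$, with root $(\emptyset,\{v\},\emptyset)$. A node is a leaf if $W_1=W_2$ or $|T|=L$. At any other node, pick a *pivot* $w$ that lies in exactly one of $W_1,W_2$, and let $i$ be the index with $w\notin W_i$.

- In the first child, $W_i$ is replaced by $W_i+w$.
- In the second child, $W_i$ is replaced by $W_i\cup\Gamma[w]$, and $T$ by $T+w$.

The first child of the root is a leaf. At every node with $T\neq\emptyset$, induction gives $v\in T\subseteq W_1\cap W_2$ and $W_1\cup W_2=\Gamma[T]$. Each further pivot therefore lies in $\Gamma[T]\setminus T$, so $G[T]$ is connected. Two vertices added to $T$ with the same index $i$ are non-adjacent, because all neighbors of the earlier one were put into $W_i$. Hence $G[T]$ is also bipartite.

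A pivot lies in $W_1\cap W_2$ at both children, so it is never used again below them. Distinct leaves thus have distinct sets $T$, and there are at most $m^2$ leaves.

Introduce a variable $\hat R(W)$ for each set $W$ that occurs as $W_1$ or $W_2$ in the tree, and impose the following linear constraints.

1. $\hat R(\emptyset)=1$.
2. $\hat R(W_i)=\hat R(W_i+w)-p_w\hat R(W_i\cup\Gamma[w])$ at each internal node, with its pivot $w$ and index $i$.
3. $0\le a^T\hat R(W_j)\le m^{-3}$ for $j=1,2$, at each leaf with $|T|=L$.

The true values $R(W)$ satisfy these constraints, by (1), (5) and the monotonicity of $R$. So linear programming finds some solution $\hat R$ in polynomial time.

To compare it with $R$, assign to each node the number
$$\omega=R(W_1)\hat R(W_2)-R(W_2)\hat R(W_1).$$
At the root, $\omega=\hat R(\{v\})-R(\{v\})$. Both $R$ and $\hat R$ satisfy the second constraint. So at an internal node $\omega=\omega'-p_w\omega''$, where $\omega'$ and $\omega''$ are the values at its first and second child. Expanding down to the leaves gives
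$$\hat R(\{v\})-R(\{v\})=\sum_{\text{leaves}}(-1)^{|T|}p^T\omega .$$

A leaf with $W_1=W_2$ contributes zero. At any other leaf, $p^T\omega=(a^T)^2\omega$ is a difference of two numbers in $[0,m^{-6}]$, by the third constraint. The total error is therefore at most $m^{-4}$. Since $R(\{v\})\ge1$, so is the relative error.

By Lemma 1(b), the hypotheses of the claim still hold after setting $a$ to zero on any set $W$. So we can approximate every ratio $z_p(W+v)/z_p(W)$ with relative error at most $m^{-4}$. As $z_p(U)=1$, the number $1/z_p(W)$ is a product of at most $n\le m$ such ratios. This proves Claim A.

It remains to maintain (5) while making moves. We do this by adding one vertex to $G$ for each of these constraints. Let $G^*$ be the graph on $U\cup\mathcal T$ obtained from $G$ by making $\mathcal T$ a clique and joining each $T\in\mathcal T$ to all of $\Gamma[T]$. We write $\Gamma^*$ for closed neighborhoods in $G^*$. For each $T\in\mathcal T$, fix an independent set $I_T\subseteq T$ with $|I_T|\ge L/2$.

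Let $\beta=11/10$. Put $a_v=\beta^{\ell(v)-r-1}$ if $v$ is open, and $a_v=0$ otherwise. Given a parameter $\theta$, initially $3m^3$, define
$$p^*_v=p_v=a_v^2\quad(v\in U),\qquad p^*_T=\theta\,a^{I_T}\quad(T\in\mathcal T).$$
Write $z^*$ for the function $z_{p^*}$ of $G^*$. For $W\subseteq U$ and $\mathcal W\subseteq\mathcal T$,

$$z^*(W\cup\mathcal W)=z_p(W)-\sum_{T\in\mathcal T\setminus\mathcal W}p^*_T\,z_p(W\cup\Gamma[T]).\tag{6}$$

When $p$ is safe, put $\Psi=\sum_{T\in\mathcal T}p^*_TR_p(\Gamma[T])$. By (2), the sum in (6) is at most $\Psi z_p(W)$, with equality when $W$ and $\mathcal W$ are empty. Hence **$p^*$ is safe in $G^*$ if and only if $p$ is safe in $G$ and $\Psi<1$.**

**Claim B:** *Initially $p^*$ is safe.*

**Proof of Claim B.** We have $\beta^r\ge k^{55}$, $\beta^s=k^{o(1)}$ and $\Delta^{16}\le(2k)^{48}$. So $a_v\le\Delta^{-16}$ for all $v$, and $a^{I_T}\le m^{-8}$ for all $T$. By Lemma 1(a), $p$ is safe and
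$$R_p(\Gamma[T])\le(1-1/\Delta)^{-\Delta L}\le4^L\le m.$$
Therefore $\Psi\le m^3\cdot3m^3\cdot m^{-8}\cdot m=3/m<1$. This proves Claim B.

In each round, the algorithm divides $\theta$ by $1+1/n$ and then makes one move. There are at most $n$ rounds, so $\theta\ge m^3$ throughout.

**Claim C:** *If $p^*$ is safe at the start of a round and some vertex is open, then we can find in polynomial time a move after which $p^*$ is safe.*

**Proof of Claim C.** After $\theta$ is divided, $p^*$ is still safe and $\Psi\le n/(n+1)$. Safety gives $a_v<1$ for all $v$. So all open vertices have load at most $r$, and for each $T\in\mathcal T$,
$$a^TR_p(\Gamma[T])\le a^{I_T}R_p(\Gamma[T])\le\Psi/\theta\le m^{-3}.$$
Thus Claim A applies. It lets us compute (6) with absolute error at most $4m^{-3}z_p(W)$, while the true value is at least $z_p(W)/(n+1)$. So every value of $z^*$ can be computed with relative error at most $4(n+1)m^{-3}\le1/4$.

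For $v\in U$ define
$$y_v=p^*_v\,z^*(\Gamma^*[v])+\sum_{T:\ v\in I_T}p^*_T\,z^*(\Gamma^*[T]),$$
and put $y_v=0$ outside $U$. This vector is positive exactly on the open vertices. Compute $\tilde y$ with $\frac34y\le\tilde y\le\frac54y$, and let $(u,X)$ be the move that the proof of Claim 2 produces from $\tilde y$. Since $k/d\ge1/2$,
$$y(X)\ge\tfrac45\tilde y(X)\ge\tfrac25\tilde y(N^-(u))\ge\tfrac3{10}\,y(N^-(u)).$$

The move multiplies each $a_v$ by a factor $\lambda_v$. This factor is $0$ on $X+u$, is $\beta$ on $N^-(u)\setminus X$, and is $1$ elsewhere. So $p^*$ changes only on
$$K^*=K_u\cup\{T\in\mathcal T:I_T\cap K_u\ne\emptyset\}.$$
If $v\in I_T\cap K_u$, then $K_u\subseteq\Gamma[v]\subseteq\Gamma[T]$. Hence $K^*$ is a clique of $G^*$. Moreover, $v$ is the only vertex of $I_T\cap K_u$, so $p^*_T$ is multiplied by $\lambda_v$. The coordinate $p^*_v$ is multiplied by $\lambda_v^2$.

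As $\lambda_v\le\lambda_v^2$, the sum in Lemma 2, for $G^*$ and $K^*$, is at most
$$\sum_{v\in K_u}(\lambda_v^2-1)y_v\le\tfrac{21}{100}\,y(N^-(u))-y(X)\le0 .$$
So $p^*$ is safe after the move. This proves Claim C.

By Claims B and C, the algorithm reaches a pure Nash equilibrium after at most $n$ rounds. All coordinates of $a$ and $p^*$ have polynomial encoding length, so the running time is as stated. ∎

### Pure equilibria below the threshold

We do not know $f(k)$ exactly. Even so, any digraph without an equilibrium can be turned into gadgets for a reduction, with no loss in out-degree.

**Theorem 6.** *Fix $k\ge2$ and $d$ with $k\le d<f(k)$. Deciding whether a digraph with $\delta^+\ge d$ has a pure Nash equilibrium is NP-complete.*

*Proof.* A profile can be checked in polynomial time. We reduce from satisfiability of CNF formulas in which every literal occurs at most twice. This is NP-hard: Tovey (1984) proves hardness when every variable occurs at most three times, and variables that occur with only one sign can be eliminated.

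Let $F$ be a set of $d$ vertices. A *gadget* is a digraph $H$ disjoint from $F$, together with some arcs from $H$ to $F$, such that every vertex of $H$ has out-degree at least $d$. For $Y\subseteq V(H)$, a *$Y$-solution* assigns strategies to the vertices of $H$ so that the non-buyers are exactly those that are chosen or lie in $Y$. Buyers may choose vertices of $F$ along the available arcs.

Since $d<f(k)$, some digraph $H_0$ with $\delta^+(H_0)\ge d$ has no pure equilibrium. It is a gadget without an $\emptyset$-solution.

*The variable gadget.* Add the arcs from $H_0$ to $F$ one at a time. Once all are present there is an $\emptyset$-solution, in which everyone buys and chooses within $F$. So there are a gadget $H_1$ without an $\emptyset$-solution and a vertex $u$ of $H_1$ such that one more arc from $u$ to $F$ creates one. In that solution, $u$ must buy and use the new arc.

*The clause gadget.* The gadget $H_0$ has a $V(H_0)$-solution, in which nobody buys. Let $Y$ be a smallest set for which it has a $Y$-solution. Then $Y\neq\emptyset$, and we fix $w\in Y$. For each $v\in Y\setminus\{w\}$, add a new vertex with arcs to $v$ and to all of $F$. Call the result $H_2$.

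The gadget $H_2$ has a $\{w\}$-solution, in which each new vertex buys and chooses its vertex $v$ and $k-1$ vertices of $F$. It has no $\emptyset$-solution, since one would restrict to a $Y'$-solution of $H_0$ with $Y'\subseteq Y\setminus\{w\}$.

Given a formula, build $D$ as follows.

- Take $F$ and another set $F'$ of $d$ vertices, with all arcs between them in both directions.
- For each clause, take a copy of $H_2$.
- For each variable $x$, take a copy of $H_1$ and two new vertices $g_x$ and $g_{\bar x}$, with arcs from the copy of $u$ to both.
- For each literal $\sigma$, add arcs from $g_\sigma$ to all of $F$ and to the copy of $w$ in each clause that contains $\sigma$.

All copies share the set $F$. The digraph $D$ has polynomial size and $\delta^+(D)\ge d$.

First suppose that $D$ has a pure equilibrium. No arc enters a copy of $H_1$, and $H_1$ has no $\emptyset$-solution. So, for each variable $x$, the copy of $u$ buys and chooses $g_x$ or $g_{\bar x}$. At most one of these two vertices therefore buys. Since $H_2$ has no $\emptyset$-solution, every copy of $w$ is chosen by some buyer $g_\sigma$. Making $\sigma$ true whenever $g_\sigma$ buys is thus consistent and satisfies every clause.

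Conversely, take a satisfying assignment. In each variable gadget use the solution described above, except that $u$ chooses the vertex of the false literal in place of the head of the extra arc. That literal vertex abstains. The vertex of the true literal buys and chooses its at most $2\le k$ copies of $w$, filling the remaining places from $F$. In each clause gadget use the $\{w\}$-solution. Finally, let $F$ abstain, and let the vertices of $F'$ buy and together choose all of $F$. No buyer is chosen and every non-buyer is chosen, as required. ∎

## 5 Discussion

The freedom to choose whom to share with removes the obstruction to pure equilibria in directed networks, and $\Theta(\log k)$ spare neighbors per player is the amount needed. The same order also makes equilibria efficiently computable, although on unrestricted networks even a mixed equilibrium is PPAD-hard to find when $k\ge2$.

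Two gaps remain. Our bounds on $f(k)-k$ differ asymptotically by a factor of four, and we do not know whether $(f(k)-k)/\log_2k$ converges. Also, the algorithm needs a larger constant than the existence proof. For minimum out-degrees between $f(k)$ and $k+C\log_2(k+1)$ a pure equilibrium always exists, but we have not determined the complexity of finding one.
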